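# Homomorphic Evaluation of Wide Circuits with Polylogarithmic Overhead and a Polynomial Modulus from Ring-LWE and Sparse LPN

Claude

*Autonomous unpublished manuscript*

**Abstract.** The external product of Ring Learning With Errors (Ring-LWE) based cryptosystems creates an error whose bound does not depend on the error already in its operand. This allows unlimited recursion, but the operation multiplies polynomials rather than vectors. We construct an external product that multiplies vectors entry by entry, has the same error behavior, and takes quasi-linear time for vectors of length at least $N^2$, where $N$ is the ring degree. Consequently, a stabilizing linear controller with an integer state matrix and sparse description size $S$ runs indefinitely in time $\tilde O(S+N^2)$ per step, without bootstrapping. Our main result is a homomorphic encryption scheme that evaluates layered Boolean circuits of sufficiently large polynomial width in polylogarithmic time per gate, with a modulus that is a fixed polynomial in $N$. For any depth bounded in advance, it is secure under Ring-LWE and sparse Learning Parity with Noise (LPN). Under Ring-LWE alone, we obtain polylogarithmic overhead from width $N^2$ with modulus $N^{O(\log\log N)}$. Security for unlimited depth needs a circular-security assumption. All results are asymptotic.

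## I. Introduction

An encrypted controller [2] computes on ciphertexts for as long as its plant operates. Lattice based ciphertexts carry errors, so the designer must keep the effect of these errors bounded under recursion. The designer also wants each encrypted operation to cost little more than its plain counterpart.

Building on [3], Jang et al. [1] met the first requirement over Ring-LWE [4], for linear controllers with an integer state matrix. Their design rests on two facts. First, the external product [5], [6] acts linearly on the whole decrypted value, up to a bounded new error. Second, intermediate values may overflow the modulus without harm. For instance, their unpacking algorithm multiplies by $(q+1)/2$, which makes the error huge, and the next step undoes this exactly.

The second requirement is met only in part. The packed controller of [1] has order $n\le N$ and uses $\Omega(n)$ external products, however sparse its matrices are. The improvement in [7] relies on a canonical form of the state matrix. For nonlinear controllers, recent work [9] returns to bootstrapping [8].

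The two requirements also conflict in homomorphic encryption generally. Gentry, Halevi, and Smart [10] evaluate wide circuits in polylogarithmic time per gate (see also [11]). These constructions use at least logarithmically many levels, each of which multiplies the error by a polynomial factor. The resulting modulus is $N^{\Omega(\log N)}$, which requires a stronger lattice assumption. Schemes built on the external product need only a polynomial modulus [12], [13]. Their amortized cost was reduced in [14], and Liu and Wang [15] reached polylogarithmically many homomorphic multiplications per bit. Each such multiplication, however, takes time $\Omega(N)$. We are aware of *no scheme that combines polylogarithmic time per gate with a polynomial modulus.*

This paper gives such a scheme for sufficiently wide circuits, under Ring-LWE and sparse LPN (Theorem 3). Table I compares the results. The construction has two new parts.

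The first is an entrywise external product (Theorem 1). We embed $\Omega(N/\log N)$ integer products into one ring product, by an exact identity with small coefficients and a power-of-two factor. We divide the operand by that factor modulo $q$ in advance and let it overflow. The old error then emerges multiplied only by the intended multiplier. Routing, sparse matrix products, and branching programs all follow with additive error growth.

The second is a bootstrapping method. We move many ciphertexts to a common random part, under keys that are sparse combinations of a few polynomials. The expensive part of decryption then involves only those few polynomials, and each message bit needs only polylogarithmic further work. Sparse LPN makes such keys look independent.

**Table I. Cost of homomorphic evaluation**

| Scheme | Time per gate | Modulus | Assumption besides (Ring-)LWE |
|---|---|---|---|
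| [10], [11] | polylog | $N^{\Omega(\log N)}$ | none |
| [12]–[15] | $\Omega(N)$ | $N^{O(1)}$ | none |
| Theorem 3(a) | polylog | $N^{O(1)}$ | sparse LPN |
| Theorem 3(b) | polylog | $N^{O(\log\log N)}$ | none |

The table refers to depth bounded in advance. Our width thresholds are larger than that of [10], which is about the security parameter.

The closest predecessor of Theorem 1 is the batch product of [15], which uses tensor rings and has at most about $\sqrt N$ slots. We take ciphertext transposition and the conversion to a common random part from [16]. Our embedding is a reverse multiplication-friendly embedding [18] over the integers, obtained by running Nussbaumer's transform [17] backwards. Division in advance appears in [19] and [1]. The sparse keys are inspired by local pseudorandom generators [20], short decryption hints [21], the compression of LPN noise [22], and pseudorandom matrices with fast multiplication [23].

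Section II fixes the cryptosystem and the problem. Section III develops the entrywise product and applies it to linear controllers. Section IV treats general circuits, and Section V concludes.

*Notation:* Rounding is denoted by $\lceil\cdot\rfloor$ and the entrywise product by $\odot$. The norm $\|\cdot\|$ is the largest absolute entry or coefficient, or the induced norm of a linear map. Logarithms have base two. The symbol $\tilde O$ hides factors polylogarithmic in $N$, the modulus, and its argument. The exponent in $N^{O(1)}$ is an absolute constant. Time means bit operations, with random access to precomputed keys.

## II. Preliminaries and Problem Formulation

### A. Ring-LWE based cryptosystem

Let $N\ge16$ be a power of two and let $q$ be odd. Put $R=\mathbb Z[X]/\langle X^N+1\rangle$, $R_q=R/qR$, and $d=\lceil\log q\rceil$. Residues are represented in $[-q/2,q/2)$, except that their binary digits refer to $[0,q)$. The key $\mathrm{sk}$ and all fresh errors come from a distribution on $R$ bounded by $\sigma$. Throughout, $d\le N$, $\sigma\le N$, and error bounds $E$ are at least $1$.

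- A ciphertext is a pair $\mathbf c=(b,a)\in R_q^2$. Its *phase* is $\mathsf{Dec}(\mathbf c)=b-a\cdot\mathrm{sk}$. Equations between phases hold modulo $q$.
- A fresh encryption of $\mu$ is $(a\cdot\mathrm{sk}+\mu+e,\,a)$ with $a$ uniform. The trivial encryption is $(\mu,0)$.
- A *gadget ciphertext* of $\mu$ with error $E$ is a list $\mathbf C=(\mathbf c_j)_{j<d}$ with $\mathsf{Dec}(\mathbf c_j)=2^j\mu+e_j$ and $\|e_j\|\le E$.
- Write $\alpha\in R_q$ as $\sum_j2^j\alpha_j$, where the $\alpha_j$ have binary coefficients, and put $\alpha*\mathbf C=\sum_j\alpha_j\mathbf c_j$. Its phase is $\alpha\mu$ up to an error $dNE\le N^2E$.
- For odd $\theta$, let $\Psi_\theta$ be the automorphism $X\mapsto X^\theta$. The evaluation key consists of fresh gadget ciphertexts $\mathbf K_\theta$ of $\Psi_\theta(\mathrm{sk})$, for odd $0<\theta<2N$, and $\mathbf K_{\rm sq}$ of $\mathrm{sk}^2$.

**Proposition 1.** Let $\mathbf c$ be any ciphertext and $\mathbf C$ a gadget ciphertext of $\mu$ with error $E$. In time $\tilde O(N)$ one can compute

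1. a ciphertext with phase $\Psi_\theta(\mathsf{Dec}(\mathbf c))+\Delta$, where $\|\Delta\|\le N^3$;
2. a ciphertext $\mathbf C\boxdot\mathbf c$ with phase $\mu\cdot\mathsf{Dec}(\mathbf c)+\Delta$, where $\|\Delta\|\le4N^4E$. □

*Proof:* For 1), return $(\Psi_\theta(b),0)-\Psi_\theta(a)*\mathbf K_\theta$. For 2), let $(b_1,a_1)=b*\mathbf C$ and $(b_2,a_2)=a*\mathbf C$, with errors $e_1$ and $e_2$. Then
$$b_1-(a_1+b_2)\,\mathrm{sk}+a_2\,\mathrm{sk}^2=\mu\cdot\mathsf{Dec}(\mathbf c)+e_1-\mathrm{sk}\cdot e_2 .$$
Return $(b_1,0)-(a_1+b_2)*\mathbf K_1+a_2*\mathbf K_{\rm sq}$. The error is at most $N^2E+N^4E+2N^3$. ∎

The next operation is Park's ciphertext transposition [16].

**Proposition 2.** Given $N$ ciphertexts with phases $v_i=\sum_jV_{ij}X^j$, one can compute in time $\tilde O(N^2)$ ciphertexts with phases $\sum_iV_{ij}X^i+\Delta_j$ for $0\le j<N$, where $\|\Delta_j\|\le N^4$. □

*Proof:* Let $\theta$ range over the odd residues modulo $2N$. The sum $\sum_\theta\Psi_\theta(v)$ is $N$ times the constant term of $v$. Hence
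$$\sum_iV_{ij}X^i=\sum_\theta X^{-j\theta}\,\Psi_\theta\Big(N^{-1}\sum_iX^{i\theta^{-1}}v_i\Big).$$
The inner and outer sums are Fourier transforms with the $2N$-th root of unity $X$. Each takes $O(N\log N)$ additions and monomial multiplications of ciphertexts, which are exact on phases. The only new errors come from the $N$ automorphisms, and each enters an output multiplied by a monomial. ∎

Our security statements use the following assumptions.

**Assumption 1 (Ring-LWE modulo $q$ [4]).** Polynomially many fresh encryptions of zero are computationally indistinguishable from uniform pairs. □

**Assumption 2 (sparse LPN [24], [25]).** There are a constant $\delta\in(0,1)$ and a sparsity $k\le(\log\nu)^{O(1)}$ such that the following holds for primes $q$ polynomially bounded in $\nu$ and for $K\le\nu^{1+\delta/2}$. Let each row of $P\in\mathbb Z_q^{K\times\nu}$ be uniform among the vectors with $k$ nonzero entries, and let $w\in\mathbb Z_q^\nu$ be uniform. Let each entry of $e$ be independently uniform with probability $\nu^{-\delta}$ and zero otherwise. Then $(P,Pw+e)$ is computationally indistinguishable from $P$ paired with a uniform vector. □

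### B. Problem formulation

We consider two classes of controllers. The first is that of [1]:
$$x(t+1)=Fx(t)+Gy(t),\qquad u(t)=Hx(t),\qquad x(0)=x^{\sf ini}.\tag{1}$$
Here $F$, $G/\mathsf s$, and $H/\mathsf s$ are integer matrices for some $\mathsf s>0$. The loop formed by (1) and a strictly proper linear plant is Schur stable, and its input is denoted by $u^{\sf nom}(t)$. Let $S$ be the number of nonzero entries of $F,G,H$ plus the dimensions of $x,y,u$.

The second class contains every digital controller. Its update is a *layered circuit*, in which each gate applies a Boolean function to two bits of the preceding layer. We write $T$ for the number of gates, including inputs, and $L$ for the number of layers.

The objective is to run these controllers indefinitely in time $\tilde O(S)$ or $\tilde O(T)$ per step, once they are large enough. For (1), the input should stay within a given $\epsilon$ of $u^{\sf nom}$. For circuits, the output should be exact and the modulus should be a fixed polynomial in $N$.

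## III. Entrywise External Product

### A. Packing and unpacking

The ring $R$ has no nontrivial idempotents, so it does not split into slots over the integers. The following identity is a substitute.

**Lemma 1.** For every power of two $N\ge2$, there are a power of two $\tau$ with $N/(2\log N)\le\tau\le N$ and $\mathbb Z$-linear maps $\mathsf{Pack}:\mathbb Z^\tau\to R$ and $\mathsf{Unpack}:R\to\mathbb Z^\tau$ such that
$$\mathsf{Unpack}\big(\mathsf{Pack}(g)\cdot\mathsf{Pack}(\xi)\big)=\tau^2\,g\odot\xi\qquad\text{for all }g,\xi\in\mathbb Z^\tau.\tag{2}$$
Moreover, $\|\mathsf{Pack}\|\le\tau$, $\|\mathsf{Unpack}\|\le N$, and each map takes $O(N\log N)$ additions and subtractions. □

*Proof:* See Appendix A. ∎

For example, when $N=8$ we may take $\mathsf{Pack}(\xi)=(\xi_0+\xi_1)+(\xi_0-\xi_1)X$ and unpack a product by evaluating it at $X=\pm1$.

### B. The product

An *array* of length $W$ is a list of $W/N$ ciphertexts. Its phase is the vector in $\mathbb Z_q^W$ that lists all coefficients of their phases. Lengths are always powers of two with $N^2\le W\le2^N$, and we pad with trivial encryptions of zero.

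A *gadget array* of $g\in\mathbb Z^W$ with error $E$ consists of $d$ arrays with phases $2^jg+e_j$, where $\|e_j\|\le E$. A public vector has a trivial gadget array.

Divide an array into blocks of $\tau$ ciphertexts. The phase of a block is a $\tau\times N$ matrix with one row per ciphertext. We denote its $l$-th column by a superscript $(l)$. An integer linear map applied across the ciphertexts acts exactly on every column.

**Algorithm 1** ($\mathbf C\boxtimes\mathbf c$, for a gadget array $\mathbf C$ and an array $\mathbf c$). On each block:

1. For each of the $d$ arrays of $\mathbf C$, apply $\mathsf{Pack}$ across the $\tau$ ciphertexts and transpose the $N$ results.
2. Multiply $\mathbf c$ by $\tau^{-2}\bmod q$. Then apply $\mathsf{Pack}$ and transpose in the same way.
3. For each $l<N$, apply $\boxdot$ to the $l$-th results of Steps 1 and 2.
4. Transpose the $N$ products and apply $\mathsf{Unpack}$ across them.

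**Theorem 1.** Let $\mathbf C$ be a gadget array of $g\in\mathbb Z^W$ with error $E$, and let $\mathbf c$ be any array of the same length $W\ge N^2$. Algorithm 1 takes time $\tilde O(W)$, and
$$\mathsf{Dec}(\mathbf C\boxtimes\mathbf c)=g\odot\mathsf{Dec}(\mathbf c)+\Delta,\qquad\|\Delta\|\le N^{10}(E+\|g\|).\tag{3}$$
□

*Proof:* Let $\xi=\mathsf{Dec}(\mathbf c)$. Step 1 yields a gadget ciphertext of $\mathsf{Pack}(g^{(l)})$ for each $l$, with error $\tau E+N^4\le2N^4E$. Step 2 yields the phases $\tau^{-2}\mathsf{Pack}(\xi^{(l)})+\Delta_l$ with $\|\Delta_l\|\le N^4$. After Step 3, the phases are
$$\tau^{-2}\,\mathsf{Pack}(g^{(l)})\,\mathsf{Pack}(\xi^{(l)})+\mathsf{Pack}(g^{(l)})\,\Delta_l+\Delta_l'.$$
The second term has norm at most $N^6\|g\|$, and the third at most $8N^8E$. By (2), read modulo $q$, Step 4 maps the first term to $g^{(l)}\odot\xi^{(l)}$. The total error is at most $N(N^6\|g\|+8N^8E+N^4)$, which gives (3).

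A block takes time $\tilde O(N^2)$ and contains at least $N^2/(2\log N)$ entries. This gives the running time. ∎

The bound (3) does not involve $\mathbf c$. In particular, a binary multiplier never amplifies the error that $\mathbf c$ already carries.

### C. Routing and shallow circuits

**Lemma 2.** Let $\pi$ be any map of $\{0,\dots,W-1\}$ into itself. From an array with phase $\xi$, one can compute in time $\tilde O(W)$ an array with phase $(\xi_{\pi(i)})_i+\Delta$, where $\|\Delta\|\le N^{O(1)}$. The map may be public. It may also be supplied as $O(\log W)$ fresh gadget arrays, in which case the sequence of operations depends only on $W$. □

*Proof:* See Appendix B. ∎

The next lemma is a packed form of the method of [12].

**Lemma 3.** Let $f$ be computed by a circuit of depth $D$ with NOT gates and two-input AND and OR gates, and let $\gamma\in\mathbb Z_q$. Suppose that gadget arrays of binary vectors $\beta_1,\beta_2,\dots$ with error $E$ are given. In time $2^{O(D)}\tilde O(W)$, one can compute an array with phase $\gamma f(\beta_1,\beta_2,\dots)+\Delta$, where $f$ acts entrywise and $\|\Delta\|\le4^DN^{O(1)}E$. □

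*Proof:* By Barrington's theorem [26], there is a list of at most $4^D$ instructions with the following properties. Each instruction reads one input bit $\beta$ and applies a permutation $\pi_\beta$ of five states. From a fixed initial state, a designated state is reached at the end exactly when $f=1$.

Keep five arrays, whose phases $\xi_1,\dots,\xi_5$ approximate $\gamma$ times the indicators of the current state. Initially they are trivial encryptions. Execute an instruction by
$$\xi_i\leftarrow\xi_{\pi_0^{-1}(i)}+\beta\odot\big(\xi_{\pi_1^{-1}(i)}-\xi_{\pi_0^{-1}(i)}\big),\qquad i=1,\dots,5 .$$
In each entry, this permutes the five old errors and adds a new error bounded by (3). Return the array of the designated state. ∎

Taking $\gamma=1,2,\dots,2^{d-1}$ gives a gadget array of the result.

**Remark 1.** We use Lemma 3 for modular sums. Fix a modulus $q'$ and constants $u_1,\dots,u_J\in[0,q')$. Each bit of $\sum_j\beta_ju_j\bmod q'$ has a circuit of depth $O(\log J+\log\log q')$. Indeed, one adds by a carry-save tree, subtracts the first $J$ multiples of $q'$ in parallel, and selects the value in range. The same depth suffices to test whether the centered residue exceeds $q'/4$ in absolute value. □

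### D. Encrypted linear controller

**Lemma 4.** Let $\Gamma$ be an integer matrix whose numbers of rows, columns, and nonzero entries sum to at most $W$. It can be encrypted as a list $\boldsymbol\Gamma$ of $O(\log W)$ fresh gadget arrays with the following property. If the phase of $\mathbf c$ begins with $\xi$, one can compute in time $\tilde O(W)$ an array $\boldsymbol\Gamma\circ\mathbf c$ whose phase begins with $\Gamma\xi+\Delta$, where $\|\Delta\|\le N^{O(1)}(1+\|\Gamma\|)^2$. The sequence of operations depends only on $W$. □

*Proof:* See Appendix C. ∎

Take the least admissible $W\ge2S$. Encrypt $F$, $G/\mathsf s$, and $H/\mathsf s$ by Lemma 4, so that the positions of their nonzero entries are encrypted too. For a step size $\mathsf r>0$, let $\mathbf y(t)$ and $\mathbf x(0)$ be fresh encryptions of $\lceil y(t)/\mathsf r\rfloor$ and $\lceil x^{\sf ini}/(\mathsf{rs})\rfloor$. The controller is
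$$\mathbf x(t+1)=\mathbf F\circ\mathbf x(t)+\mathbf G\circ\mathbf y(t),\qquad\mathbf u(t)=\mathbf H\circ\mathbf x(t).\tag{4}$$
The actuator obtains $u(t)$ from the leading entries of $\mathsf{rs}^2\,\mathsf{Dec}(\mathbf u(t))$.

**Theorem 2.** There are an absolute constant $c_0$ and a constant $C$, depending only on the nominal loop, its initial state, and $\mathsf s$, with the following property. Let $0<\epsilon\le1$, and let $q$ be odd with $CN^{c_0}/\epsilon<q\le2^N$. For a suitable $\mathsf r$, the controller (4) satisfies $\|u(t)-u^{\sf nom}(t)\|\le\epsilon$ for all $t\ge0$. Each step takes time $\tilde O(S+N^2)$. □

*Proof:* The argument follows [1, Theorem 1]. Let $\tilde x(t)$ and $\tilde u(t)$ be the integer vectors obtained from the phase recursion of (4), with the same inputs and errors, when reduction modulo $q$ is omitted. They are congruent to the leading entries of the true phases.

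Suppose that $\|\tilde u\|<q/2$ before time $t$. Until then, the plant has received $\mathsf{rs}^2\tilde u$. By Lemma 4, the plant state and $\mathsf{rs}\,\tilde x$ obey the nominal loop with additive perturbations and an initial error of size at most $C_1\mathsf rN^{c_0}$. Schur stability gives
$$\|\mathsf{rs}^2\tilde u(t)-u^{\sf nom}(t)\|\le C_2\mathsf rN^{c_0},$$
where $C_1$ and $C_2$ do not depend on $t$, $N$, or $q$. Take $\mathsf r=\epsilon/(C_2N^{c_0})$ and $C=2C_2(1+\sup_t\|u^{\sf nom}(t)\|)/\mathsf s^2$. Then $\|\tilde u(t)\|<q/2$, and the claim follows by induction. ∎

**Remark 2.** The overhead in Theorem 2 is polylogarithmic when $S\ge N^2$. For small controllers, [1] and [7] are faster. As in those designs, the decrypted errors of (4) enter the plant, and Theorem 2 makes no security claim. The schemes of the next section decrypt exactly. □

## IV. Bootstrapping with Polylogarithmic Overhead

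A *bit array* of $\beta\in\{0,1\}^W$ is an array with phase $\lfloor q/2\rfloor\beta+e$, where $\|e\|\le q/8$. A *refresh* converts a bit array into a gadget array of $\beta$ with error $N^{O(1)}$, the exponent being independent of $q$. In this section, $q\ge N^6$ is a prime bounded by a polynomial in $N$, and $N$ is sufficiently large.

### A. Sparse keys

Let $c_1\ge1$ be the absolute integer constant fixed in Appendix D. Put $\rho=4N^{c_1}$, let $\nu$ be the least power of two with $\nu\ge\rho^{2/\delta}$, and put $K=\rho\nu$. Then $K\le\nu^{1+\delta/2}$. Sample a public matrix $P$ as in Assumption 2, and define $K$ keys by
$$z_i=\sum_{j<\nu}P_{ij}w_j+\eta_i\in R_q,\qquad0\le i<K.\tag{5}$$
The $w_j\in R_q$ are uniform, and the coefficients of the $\eta_i$ are independent LPN noise. Thus (5) consists of $N$ independent sparse LPN instances with the same matrix.

The expected number of nonzero polynomials $\eta_i$ is at most $KN\nu^{-\delta}\le\nu/4$. The probability that $\nu$ or more are nonzero is therefore at most $(\nu/4)^\nu/\nu!\le(\mathrm e/4)^\nu$, and in that event we resample. List the nonzero $\eta_i$, padded with zeros, as $w_\nu,\dots,w_{2\nu-1}$. Then
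$$z_i=\sum_{j=0}^kp_{ij}\,w_{\pi_j(i)}.\tag{6}$$
Here $p_{i0}=1$, and the secret index $\pi_0(i)$ points to $\eta_i$. The other coefficients and indices are read from $P$.

### B. Refresh with a polynomial modulus

**Algorithm 2** (refresh of $K$ ciphertexts $\mathbf c_i$).

1. Convert the ciphertexts to $(a,b_0,\dots,b_{K-1})$ with $b_i-az_i\approx\mathsf{Dec}(\mathbf c_i)$.
2. Compute encrypted bits of the $2\nu$ polynomials $v_j=aw_j$ by Lemma 3.
3. Route the bits of $v_{\pi_0(i)},\dots,v_{\pi_k(i)}$ to position $i$ by Lemma 2.
4. Decode each coefficient of $b_i-\sum_jp_{ij}v_{\pi_j(i)}$ by Lemma 3.

Step 2 costs a polynomial in $N$ per coefficient, but it handles only a fraction $2/\rho$ as many coefficients as the input has. Step 4 handles every coefficient, but each depends on only $O(kd)$ bits.

**Lemma 5.** With a refresh key of size polynomial in $KN$, Algorithm 2 refreshes a bit array of length $KN$ in time $\tilde O(KN)$, using only the modulus $q$. □

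*Proof:* See Appendix D. ∎

### C. Refresh from Ring-LWE alone

Without sparse keys, we compute the residues of a rescaled phase modulo small primes. This takes multiplicative depth $O(\log\log N)$. The remaining work is done modulo $q$ by Lemma 3.

**Lemma 6.** There is a power $Q=N^{O(\log\log N)}$ of $q$ such that, given the evaluation keys modulo $q$ and modulo $Q$, a bit array of length $N^2$ can be refreshed in time $\tilde O(N^2)$. □

*Proof:* See Appendix E. ∎

### D. Evaluation of circuits

**Theorem 3.** There is an absolute constant $c$ with the following property. For every sufficiently large power of two $N$ and every prime $q\in[N^c,2N^c]$, there are two secret-key homomorphic encryption schemes that evaluate any layered circuit with $T<2^N$ gates and $L$ layers in time
$$\tilde O(T+LW_0).$$
Decryption never fails. Encryption and decryption take time $\tilde O(N)$ per $N$ bits.

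- **(a)** The first scheme has $W_0=N^{O(1/\delta)}$ and uses only the modulus $q$.
- **(b)** The second scheme has $W_0=N^2$ and also uses a modulus $Q=N^{O(\log\log N)}$.

If a polynomial bound $L$ is fixed at key generation, the keys have size $L^2W_0^{O(1)}$ and the schemes are secure against chosen-plaintext attacks. Scheme (a) is secure under Assumption 1 modulo $q$ and Assumption 2. Scheme (b) is secure under Assumption 1 modulo $Q$.

Each scheme also has a variant with one key of size $W_0^{O(1)}$, for which correctness and the time bound hold for every $L$. The security of that variant is a circular-security assumption, which we do not prove. □

*Proof:* See Appendix F. ∎

Thus the time per gate is polylogarithmic whenever the average width $T/L$ is at least $W_0$. The exponent $c$ depends neither on the circuit nor on $\delta$.

**Corollary 1.** Let the update of a digital controller be a layered circuit as in Theorem 3. With either single-key variant, the controller runs over encrypted data in time $\tilde O(T+LW_0)$ per step, without re-encryption. Its output equals that of the unencrypted controller for all $t\ge0$. □

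*Proof:* Store the state, the sensor bits, and the output in separate ciphertexts. At each step, append the sensor's fresh ciphertexts to those of the state and evaluate the circuit. The new state is again a bit array. ∎

**Remark 3.** Every Ring-LWE instance above has degree $N$, the LPN dimension exceeds $N$, and the reductions lose only polynomial factors. The low overhead therefore does not come from scaling down a security parameter. The reduction also works with any fixed matrix $P$ for which sparse LPN is hard. □

## V. Conclusions

We have extended the additive error growth of the external product to entrywise products of long vectors, at polylogarithmic overhead. For sufficiently wide circuits, this gives polylogarithmic time per gate with a polynomial modulus under Ring-LWE and sparse LPN. Under Ring-LWE alone, it gives the modulus $N^{O(\log\log N)}$. The exponents are large, and we report no implementation. It remains open whether Ring-LWE alone permits both a polynomial modulus and polylogarithmic overhead, and whether the width thresholds can be lowered to $\tilde O(N)$.

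## Appendix

### A. Proof of Lemma 1

For $N=2$, take $\tau=1$. Let $\mathsf{Pack}$ be the inclusion of constants, and let $\mathsf{Unpack}$ return the constant term.

For $N\ge4$, put $N'=2^{\lfloor(\log N)/2\rfloor}$ and $h=N/(2N')$. Then $h$ is a power of two with $1\le h\le N'$. Let $\tau'$, $\mathsf{Pack}'$, and $\mathsf{Unpack}'$ be given by induction for $R'=\mathbb Z[Y]/\langle Y^{N'}+1\rangle$. We have
$$R=R'[X]/\langle X^{2h}-Y\rangle ,$$
so every element of $R$ is uniquely a polynomial over $R'$ of degree less than $2h$. The element $\omega=Y^{2N'/h}$ is a primitive $h$-th root of unity in the integral domain $R'$.

Put $\tau=h\tau'$, and split $\xi\in\mathbb Z^\tau$ into parts $\xi_0,\dots,\xi_{h-1}\in\mathbb Z^{\tau'}$. Define
$$\mathsf{Pack}(\xi)=\sum_{j<h}\Big(\sum_{i<h}\omega^{-ij}\,\mathsf{Pack}'(\xi_i)\Big)X^j,\qquad\mathsf{Unpack}(Z)=\big(\mathsf{Unpack}'(Z(\omega^i))\big)_{i<h}.$$
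The value of $\mathsf{Pack}(\xi)$ at $X=\omega^i$ is $h\,\mathsf{Pack}'(\xi_i)$. The product $\mathsf{Pack}(g)\mathsf{Pack}(\xi)$ has degree at most $2h-2$ in $X$, so no reduction modulo $X^{2h}-Y$ occurs. Its value at $\omega^i$ is therefore $h^2\,\mathsf{Pack}'(g_i)\mathsf{Pack}'(\xi_i)$. The induction hypothesis now gives (2).

For the number of slots, $\tau\le hN'\le N$ and
$$\tau\ge\frac{hN'}{2\log N'}=\frac N{4\log N'}\ge\frac N{2\log N}.$$
Multiplication by a power of $\omega$ is a signed permutation of coefficients. Hence $\|\mathsf{Pack}\|\le h\tau'=\tau$ and $\|\mathsf{Unpack}\|\le2hN'=N$.

Each map consists of $h$ recursive calls and one fast Fourier transform of length $h$ over $R'$. For $\mathsf{Unpack}$, the coefficients of $X^j$ and $X^{j+h}$ are added first. The cost satisfies $A(N)\le hA(N')+O(N\log N)$, and $hN'=N/2$. Thus $A(N)=O(N\log N)$. ∎

### B. Proof of Lemma 2

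Let $\Pi_j$ exchange the entries whose indices differ only in bit $j$. If $j\ge\log N$, it merely reorders ciphertexts. If $j<\log N$, we transpose each group of $N$ ciphertexts, reorder, and transpose back. This adds an error of at most $2N^4$.

For a binary vector $g$ and a permutation $\Pi$, consider the *selection*
$$\xi\mapsto\xi+g\odot(\Pi\xi-\xi).\tag{7}$$
Each output entry equals one input entry, so this linear map has norm one. When selections are evaluated by Theorem 1 and composed, their errors therefore only add.

By the Beneš network [27], used in this setting in [10], every permutation is a composition of $2\log W-1$ selections with $\Pi=\Pi_j$. The sequence of indices $j$ is fixed, and the vectors $g$ can be found in time $\tilde O(W)$.

For a general $\pi$, partition the positions into intervals, one of length $|\pi^{-1}(i)|$ for each $i$ in the image of $\pi$. Then proceed in three stages.

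1. Permute the entries so that $\xi_i$ is at the start of its interval.
2. For $j=0,\dots,\log W-1$, apply (7) with the cyclic shift $(\Pi\xi)_i=\xi_{i-2^j}$. Here $g$ marks the positions whose offset in their interval lies in $[2^j,2^{j+1})$. After round $j$, all offsets below $2^{j+1}$ hold the correct value.
3. Permute the copies to their destinations.

The shifts are public permutations, so only $O(\log W)$ vectors $g$ depend on $\pi$. There are $O(\log^2W)=O(N^2)$ selections in total, each with a trivial or fresh multiplier. Both bounds follow from Theorem 1. ∎

### C. Proof of Lemma 4

List the nonzero entries of $\Gamma$ row by row, with one zero for each empty row. Call the positions belonging to a row a *segment*. Fill the remaining positions with zeros, each forming its own segment. Every segment has length at most $1+\|\Gamma\|$.

Use Lemma 2 to bring to each position the entry of $\xi$ in the corresponding column, choosing any column for the zeros. Multiply by the listed values using Theorem 1.

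Next perform a segmented scan [28]. For $j=0,\dots,\log W-1$, add entry $i-2^j$ to entry $i$ whenever both lie in the same segment. Each round uses a public shift and an encrypted binary multiplier. The last position of each segment then holds the sum of that segment. Move these sums to the leading positions by Lemma 2.

The errors entering the scan are at most $N^{O(1)}(1+\|\Gamma\|)$, and each round creates errors of at most $N^{O(1)}$. An error reaches only positions in its own segment. It reaches each of them at most once, because the binary expansion of the distance is unique. Summing over the segment and the rounds gives the bound. ∎

### D. Proof of Lemma 5

*Step 1.* We use the conversion of [16] in the following form. Let $\kappa=\log K$. Put $z_i^{(0)}=\mathrm{sk}$ and $z_i^{(\kappa)}=z_i$. For $0<l<\kappa$, choose the $z_i^{(l)}\in R_q$ independently and uniformly. At level $l$, ciphertext $i$ is under the key $z_i^{(l)}$, and consecutive groups of $2^l$ ciphertexts share their random part.

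Consider two groups $I_0,I_1$ that are to be merged. For $h\in\{0,1\}$ and $j<d$, the refresh key contains a uniform $A_{hj}\in R_q$ and the elements
$$B_{hji}=A_{hj}z_i^{(l+1)}+e_{hji}+\mathbf 1[i\in I_h]\,2^jz_i^{(l)},\qquad i\in I_0\cup I_1,\tag{8}$$
with fresh errors $e_{hji}$. Let $\sum_j2^ja_{hj}$ be the binary expansion of the random part of $I_h$. Define
$$a'=-\sum_{h,j}a_{hj}A_{hj},\qquad b_i'=b_i-\sum_{h,j}a_{hj}B_{hji}.$$
Then $b_i'-a'z_i^{(l+1)}$ equals the old phase minus $\sum_{h,j}a_{hj}e_{hji}$.

All $\kappa\le N$ levels together take time $\tilde O(KN)$ and add an error of at most $2N^4\le q/16$. The total error is at most $3q/16$. Hence a message bit is $1$ exactly when its coefficient of $b_i-az_i$ exceeds $q/4$ in absolute value.

*Step 2.* Coefficient $l$ of $v_j=aw_j$ is $\sum_{m<N}\hat a_{lm}w_{jm}\bmod q$. Here $w_{jm}$ are the coefficients of $w_j$, and $\hat a_{lm}$ are public signed coefficients of $a$. Expanding both factors in binary gives a modular sum of $Nd^2$ fixed constants, each selected by the AND of two input bits. By Remark 1, every output bit has a circuit of depth $O(\log N)$. The circuit is the same for all $(j,l)$, and the implied constant is absolute because $d\le N$.

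Index arrays of length $2\nu N$ by $(j,l)$. For each $m$ and each bit position, the refresh key contains a fresh gadget array holding that bit of $w_{jm}$ at $(j,l)$. Lemma 3 then gives gadget arrays of all bits of the $v_j$, with error $N^{O(1)}$. The time is $N^{c_1}\tilde O(\nu N)$ for an absolute integer $c_1\ge1$, which is the constant used in Section IV-A. Since $K=4N^{c_1}\nu$, this time is $\tilde O(KN)$.

*Step 3.* Pad the $d^2$ resulting arrays to length $KN$. For $j=0,\dots,k$, apply Lemma 2 to each of them with the map $(i,l)\mapsto(\pi_j(i),l)$. The refresh key contains the gadget arrays that describe $\pi_0$. The errors remain $N^{O(1)}$.

*Step 4.* By (6),
$$b_i-az_i=b_i-\sum_{j=0}^kp_{ij}\,v_{\pi_j(i)} .$$
The $p_{ij}$ are scalars. Therefore coefficient $l$ of the right-hand side depends only on public bits and on the bits now stored at $(i,l)$. By Remark 1, the test against $q/4$ has depth $O(\log(kd))=O(\log\log N)$. Lemma 3 returns a gadget array of the message in time $\tilde O(KN)$. Since $k,d\le N$, its error is $N^{O(1)}$ with an absolute exponent. ∎

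### E. Proof of Lemma 6

We will use repeatedly that rounding the two components of a real pair $(b,a)$ changes $b-a\cdot\mathrm{sk}$ by at most $N^2$.

*Reduction to small primes.* Let $q_0$ be the shortest product of initial primes that is at least $N^3$. By Chebyshev's estimate, its prime factors $\ell$ are $O(\log N)$. For each input ciphertext, put $\bar b=\lceil q_0b/q\rfloor$ and $\bar a=\lceil q_0a/q\rfloor$. Let $v$ be the integer vector that lists the coefficients of all the polynomials $\bar b-\bar a\cdot\mathrm{sk}$.

Modulo $1$, the vector $v/q_0$ is within $1/N$ of the input phase divided by $q$. So a message bit is $1$ exactly when its entry of $v\bmod q_0$ exceeds $q_0/4$ in absolute value.

As in [13], the Chinese remainder theorem expresses $v\bmod q_0$ as a modular sum of constants, selected by the $O(\log^2N)$ indicators $\chi=\mathbf 1[v\equiv i\pmod\ell]$. By Remark 1 and Lemma 3, it suffices to produce a gadget array modulo $q$ of each such $\chi$, with error $N^{O(1)}$. Fix $\ell$ and $i$, and let $M$ be the least power of $\ell$ with $M\ge q$.

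*Arithmetic modulo $M$.* Say that an array modulo $Q$ *encodes* $\xi$ with error $E\le Q$ if, computing over the integers,
$$b-a\cdot\mathrm{sk}=(Q/M)\,\tilde\xi+e,\qquad\tilde\xi\equiv\xi\pmod M,\qquad\|e\|\le E .$$
Here $\tilde\xi$ is an integer vector and $e$ is real. Necessarily $\|\tilde\xi\|\le2MN^2$. The pairs $(\lceil Q\bar b/M\rfloor,\lceil Q\bar a/M\rfloor)\bmod Q$ encode $v$ with error $N^2$. Constants have trivial encodings, and adding encodings adds their errors.

For multiplication, we view the product of [29] as an external product, as in [30]. The pairs
$$\big(\lceil2^jMb/Q\rfloor,\ \lceil2^jMa/Q\rfloor\big),\qquad0\le j<\lceil\log Q\rceil,$$
form a gadget array of $\tilde\xi$ modulo $Q$ with error $ME+N^2$. Apply Theorem 1, with the odd modulus $Q$, to this gadget array and an encoding of $\xi'$ with error $E$. The result encodes $\xi\odot\xi'$ with error at most
$$\|\tilde\xi\|E+N^{10}\big(ME+N^2+\|\tilde\xi\|\big)\le MN^{13}E .$$

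*The indicator.* By Fermat's theorem, $1-(v-i)^{\ell-1}\equiv\chi\pmod\ell$ entrywise. Let $f(\xi)=3\xi^2-2\xi^3$, a modulus-amplifying polynomial [31]. We have $f(\xi)=\xi^2(3-2\xi)$ and $1-f(\xi)=(\xi-1)^2(2\xi+1)$. Thus $\xi\equiv\chi\pmod{\ell^j}$ implies $f(\xi)\equiv\chi\pmod{\ell^{2j}}$.

Compute the power by repeated squaring, and then apply $f$ a total of $\lceil\log\log M\rceil$ times. These $O(\log\log N)$ multiplications give an encoding of $\chi$ with error $E^*=N^{O(\log\log N)}$. The bound does not depend on $Q$ as long as $\log Q\le N$. Choose $Q$ as the least power of $q$ that is at least $MqE^*$ for all $\ell$.

*Return to the modulus $q$.* For $j<d$, let $m_j=\lceil2^jM/q\rfloor\le M$. Multiply the encoding of $\chi$ by $m_jq/Q$ and round. Modulo $q$, the new phase is $(m_jq/M)\chi$ up to an error $MqE^*/Q+N^2\le N^2+1$. Also $|m_jq/M-2^j|\le1/2$. These arrays therefore form a gadget array of $\chi$ with error $N^2+2$.

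The whole procedure uses polylogarithmically many operations on arrays of length $N^2$. ∎

### F. Proof of Theorem 3

*Evaluation.* We first use a single key. Put $W_0=KN$ in case (a) and $W_0=N^2$ in case (b). Encrypt the input $\beta$ as $\lfloor q/2\rfloor\beta$.

To evaluate a layer, pad or truncate the current bit array. Its new length is the least power of two that is at least $W_0$ and at least the widths of the current and next layers. Refresh each piece of length $W_0$ by Lemma 5 or Lemma 6. By Lemma 2, form gadget arrays of the left and right operands of the gates. A gate's output is a fixed function of its two operands and its four truth-table bits, and unused positions compute zero. Evaluate this function by Lemma 3 with $\gamma=\lfloor q/2\rfloor$.

The resulting error is at most $N^{c-1}$, for an absolute $c\ge6$ that does not depend on $q$. With $q\ge N^c$, the result is again a bit array. Correctness follows by induction on the layers. All error bounds hold in the worst case, so decryption never fails. Summing the costs of the layers gives $\tilde O(T+LW_0)$.

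*Removing key cycles.* Now fix $L$, and take independent keys $\mathrm{sk}_1,\mathrm{sk}_2,\dots$. Messages are encrypted under $\mathrm{sk}_1$. For all $i<j$, publish gadget ciphertexts under $\mathrm{sk}_j$ of $\mathrm{sk}_i^2$ and of every $\Psi_\theta(\mathrm{sk}_i)$. In case (b), do so for both moduli.

Each output in Proposition 1 is a trivial ciphertext plus a combination of evaluation keys. Both operations can therefore take operands under $\mathrm{sk}_i$ to a result under $\mathrm{sk}_{i+1}$, with the same bounds. The case $\theta=1$ moves a ciphertext to any later key and adds an error of at most $N^3$.

Before an addition of arrays or a use of $\boxtimes$, move the operands to a common key. No further moves are needed inside Proposition 2 or Algorithm 1. There, all ciphertexts that are combined have passed through equally many operations of Proposition 1, provided the term $\theta=1$ is switched too. The added errors change only the absolute exponents, so we enlarge $c$ and $Q$ accordingly.

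One layer advances the key index by less than some $\Lambda=N^{O(1)}$. We move the input of layer $i$ to $\mathrm{sk}_{i\Lambda}$. In case (a), layer $i$ has its own independent refresh key. Its level-zero key in (8) is $\mathrm{sk}_{i\Lambda}$, and its gadget arrays for the $w_j$ and $\pi_0$ are encrypted under $\mathrm{sk}_{i\Lambda+1}$. The total key size is $L^2W_0^{O(1)}$.

*Security.* Order the secrets as $\mathrm{sk}_1,\mathrm{sk}_2,\dots$. In case (a), insert the families $z^{(1)},\dots,z^{(\kappa)}$ of layer $i$ between $\mathrm{sk}_{i\Lambda}$ and $\mathrm{sk}_{i\Lambda+1}$, and regard the $w_j$ and $\pi_0$ as part of $z^{(\kappa)}$. Apart from $P$, every item of the public evaluation material is a Ring-LWE sample under one secret, plus a message that depends only on earlier secrets.

We replace these items by uniform ones, going from the last secret to the first. When a secret is reached, the adversary's view depends on it only through its own samples. There are three cases.

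- For a key $\mathrm{sk}_j$, apply Assumption 1. In case (b), samples modulo $q$ are obtained by reducing samples modulo $Q$, since $q$ divides $Q$.
- For a family $z^{(l)}$ of independent uniform keys, treat one key at a time. The reduction takes the $A_{hj}$ from its challenge and generates the other keys' samples itself. Assumption 1 covers a uniform key, because adding $au$ to the first component, for one uniform $u$, rerandomizes the key.
- For the family $z^{(\kappa)}$, the encryptions of the $w_j$ and $\pi_0$ have already been replaced. Removing the resampling rule changes the distribution by at most $(\mathrm e/4)^\nu$. Applying Assumption 2 to the $N$ coefficient positions of (5) in turn makes the family uniform. The preceding case then applies.

At the last step, all encryptions under $\mathrm{sk}_1$ become uniform, including those of adaptively chosen messages. The adversary's view is then independent of the messages. There are polynomially many hybrids, which proves chosen-plaintext security. ∎
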